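# Which Transformations Do Nearest Neighbors Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what is estimated when linear transformations are fitted to nearest neighbor pairs, as proposed by Hashimoto, Duchi and Liang, and the data does not lie on a single orbit. For $n$ points drawn from a smooth convex body in $\mathbb R^d$, $d\ge4$, with Gaussian noise of size $\sigma_n\to0$, the answer reverses at $\sigma_n\asymp n^{-1/d}$. Below this level, the symmetries of the body are exactly the minimizers of the limiting objective. Above it, they are exactly its maximizers. For a fixed smooth density there is a critical dimension. When $d\ge5$ the objective has an explicit limit, and commuting symmetries fit worse than a random guess. When $d\in\{3,4\}$ the estimate has no deterministic limit.

## 1 Introduction

Classical methods for learning transformations need pairs of points that differ by a small transformation [1]. Hashimoto, Duchi and Liang [2] remove this supervision by pairing each point with its nearest neighbor. Their justification is that on a single orbit, the step to the nearest neighbor is nearly tangent to the orbit. However, data usually varies across orbits as well, if only through noise, and their recovery results assume that the pairs are generated by the transformations.

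We study their objective when the data has a density. The direction to the nearest neighbor is then asymptotically uniform, so all transformations fit equally well at leading order. The minimizer is decided by three smaller terms:

- an edge of the support contributes $n^{1-2/d}$;
- the curvature of the density contributes $n^{1-3/d}$;
- sampling noise contributes $n^{1/2-1/d}$.

Our contribution is to control these terms uniformly over all transformations and to show that the first two pull in opposite directions. An edge favors the true symmetries and makes the method consistent, even though neighbors do not lie on a common orbit. Curvature penalizes them. For example, on a sphere in $\mathbb R^d$, $d\ge5$, with any fixed amount of Gaussian noise, the method learns dilation, and rotations are the worst possible fit.

## 2 Problem statement

Fix $d\ge3$ and $1\le K<d$. Let $x_1,\dots,x_n$ be i.i.d. with density $p$ on $\mathbb R^d$. Let $\bar x_i$ be the nearest neighbor of $x_i$, and write $\delta_i=\bar x_i-x_i$ and $R_i=\|\delta_i\|$. Throughout, $u$ is uniform on the unit sphere, $\omega$ is the volume of the unit ball, and $\gamma=3/d$. Matrix norms are operator norms unless marked. The positive constants $c,C$ do not depend on $n$.

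**Objective.** For matrices $A=(A_1,\dots,A_K)$, let $P_A(x)$ be the orthogonal projection onto the span of $A_1x,\dots,A_Kx$. Minimizing the objective of [2, Definition 1] over the strengths gives
$$L_n(A)=\sum_{i=1}^n\min_{t\in\mathbb R^K}\Big\|\sum_kt_kA_kx_i-\delta_i\Big\|=\sum_{i=1}^n\|(I-P_A(x_i))\delta_i\|.$$
Let $\mathcal A$ be the set of tuples for which $P_A(x)$ has rank $K$ almost everywhere. It is dense and $L_n$ is upper semicontinuous, so restricting to $\mathcal A$ does not change the infimum. The estimate $\hat A_n$ is any measurable choice in $\mathcal A$ with $L_n(\hat A_n)\le\inf L_n+1$.

**Comparison with a random guess.** A *field* $P(x)$ is a measurable family of orthogonal projections that have rank $K$ almost everywhere. We identify $A$ with $P_A$. Let $m=\mathbb E\|(I-P)u\|$ for any rank-$K$ projection $P$, and define
$$\phi_P(\delta)=\|(I-P)\delta\|-m\|\delta\|,\qquad S_n(P)=\sum_i\phi_{P(x_i)}(\delta_i).$$
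Then $S_n(A)=L_n(A)-m\sum_iR_i$ has the same minimizers as $L_n$.

The tuples $A_k=v_kw^\top$ give all constant fields, and the average of $S_n$ over a uniformly random constant field is zero. Thus $S_n(A)>0$ means that $A$ fits worse than a random guess, and $S_n(\hat A_n)\le1$. We compare fields using
$$\rho(P,Q)=\Big(\int\|P-Q\|^{10}p\Big)^{1/10}\le1,$$
which metrizes convergence in $p$-measure.

**Symmetries.** A skew-symmetric matrix $M$ is a *symmetry* of $p$ if $p(e^{tM}x)=p(x)$ for all $t$ and $x$. Skew-symmetry is automatic for whitened data, because a linear map that preserves the law also preserves $\mathbb Exx^\top=I$.

## 3 Limits of nearest neighbor learning

### 3.1 Sampling noise

We first show that $S_n$ stays within order $\beta_n=n^{1/2-1/d}$ of its mean. Write $Z_n=(S_n-\mathbb ES_n)/\beta_n$.

**Theorem 1.** *Suppose $p$ has finite moments of all orders and $n\ge3$. The following hold, with constants that depend on $p$ only through bounds on those moments.*

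*(a) $\mathbb ER_1^s\le C_sn^{-s/d}$ for $0<s<d$.*

*(b) If $|f(x,\delta)|\le h(x)\|\delta\|$ with $0\le h\le1$, then $F=\sum_if(x_i,\delta_i)$ satisfies, for all $q\ge2$,*
$$\|F-\mathbb EF\|_{L^q}\le C_q\beta_n\big(\|h\|_{L^{10}(p)}+n^{-1/10}\big).$$

*(c) $\mathbb E\sup_{A\in\mathcal A}|Z_n(A)|\le C$. Moreover, for $A'\in\mathcal A$ and $0<\eta\le1$,*
$$\mathbb E\sup_{\rho(A,A')\le\eta}|Z_n(A)-Z_n(A')|\le C(\sqrt\eta+n^{-1/20}).$$

The proof combines a packing bound with chaining and is given in Section 6.

### 3.2 The bias of one pair

Given $x_1=x$ and $R_1=r$, the direction of $\delta_1$ has density proportional to $p(x+ru)$. The gradient of $p$ tilts this density by an odd function. The loss is even, because strengths can have either sign, so it first sees the Hessian.

Say that $p$ has *scale* $\xi$ at $x$ if, on the ball $B(x,\xi)$, it is positive and $C^3$ with $\|\nabla^jp\|\le\xi^{-j}p$ for $j=1,2,3$. Put
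$$P^\circ=P-\tfrac KdI,\qquad \kappa=\frac m{2(d+1)(d-K)}.$$

**Lemma 1.** *If $p$ has scale $\xi$ at $x$ and $P$ has rank $K$, then*
$$\mathbb E[\phi_P(\delta_1)\mid x_1=x,R_1=r]=-\kappa r^3\frac{\langle P^\circ,\nabla^2p(x)\rangle}{p(x)}+O(r^{7/2}\xi^{-5/2}).\tag1$$
*The left side is also at most $Cr\min\{1,(r/\xi)^2\}$ in absolute value. The constants depend only on $d$.*

*Proof.* We have $|\phi_P(\delta)|\le\|\delta\|$, and the main term is $O(r^3\xi^{-2})$. This proves both claims for $r>\xi$.

For $r\le\xi$, the left side equals $r\,\mathbb E[\phi_P(u)p(x+ru)]/\mathbb E[p(x+ru)]$. The denominator is $p(x)(1+O(r^2/\xi^2))$ and is at least $p(x)/e$. Since $\phi_P(u)$ is even with mean zero, Taylor's theorem gives
$$\mathbb E[\phi_P(u)p(x+ru)]=\tfrac{r^2}2\big\langle\mathbb E[\phi_P(u)uu^\top],\nabla^2p(x)\big\rangle+O(p(x)r^3/\xi^3).$$
The matrix $\mathbb E[\phi_P(u)uu^\top]$ is traceless and commutes with every orthogonal map preserving $P$, so it is a multiple of $P^\circ$. Since $\|Pu\|^2$ has law $\mathrm{Beta}(\frac K2,\frac{d-K}2)$,
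$$\mathbb E[\phi_P(u)\|Pu\|^2]=\frac{mK}{d+1}-\frac{mK}d.$$
Dividing by $\langle P^\circ,P\rangle=K(d-K)/d$ shows that the multiple is $-2\kappa$. ∎

### 3.3 Learning from a smooth density

Call $p$ *regular* if it is positive and $C^3$, with $p\le Ce^{-c\|x\|^2}$ and $\|\nabla^jp\|\le C(1+\|x\|)^jp$ for $j\le3$. Any bounded random vector plus independent $N(0,\sigma^2I)$ noise, $\sigma>0$, has a regular density.

Since $R_1^3$ is of order $(np(x_1))^{-\gamma}$, Lemma 1 suggests the functional
$$H(P)=-\int p^{-\gamma}\langle P^\circ,\nabla^2p\rangle\,dx.$$
For $d\ge4$ the weight $p^{-\gamma}\|\nabla^2p\|$ is integrable, so $H$ is bounded and uniformly continuous in $\rho$. Let $\kappa'=\kappa\,\Gamma(1+\gamma)\,\omega^{-\gamma}$.

**Theorem 2.** *Let $p$ be regular. Uniformly over all fields $P$,*
$$\mathbb ES_n(P)=O(n^{1/12})\quad(d=3),\qquad n^{\gamma-1}\mathbb ES_n(P)\to\kappa'H(P)\quad(d\ge4).$$
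*If $d\ge5$, then $\sup_{A\in\mathcal A}|n^{\gamma-1}S_n(A)-\kappa'H(A)|\to0$ and $H(\hat A_n)\to\inf_{\mathcal A}H$ in probability.*

*Proof.* The density has scale $\xi=c/(1+\|x\|)$ at $x$. Theorem 1(a) and Hölder's inequality give
$$\mathbb E[R_1^s(1+\|x_1\|)^3]\le C_sn^{-s/d}\qquad(0<s<d).\tag2$$
For $d=3$, bound the conditional mean in Lemma 1 by $Cr(r/\xi)^{7/4}$ and use (2) with $s=11/4$.

For $d\ge4$, (2) shows that the remainder in (1) contributes $O(n^{1-7/(2d)})=o(n^{1-\gamma})$. For each $x$,
$$\mathbb P(n^{1/d}R_1>r\mid x_1=x)\to e^{-\omega p(x)r^d}.$$
The case $s=7/2$ of (2) supplies uniform integrability. Hence
$$n^\gamma\,\mathbb E[R_1^3\mid x_1=x]\to\Gamma(1+\gamma)(\omega p(x))^{-\gamma}\quad\text{in }L^1\big((1+\|x\|)^2p\,dx\big).$$
Substituting in (1) gives the limit, uniformly in $P$. The last claims follow from Theorem 1(c), because $\beta_n=o(n^{1-\gamma})$ exactly when $d>4$. ∎

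Next we evaluate $H$ at the true transformations. The Hessian does not vanish along a curved orbit, and its contribution has no pointwise sign. After integration by parts it does have a sign, because the logarithm of the volume spanned by $A_1x,\dots,A_Kx$ is subharmonic.

**Theorem 3.** *Let $d\ge5$, let $p$ be regular, and let $A\in\mathcal A$ consist of symmetries of $p$. Suppose that either the $A_k$ commute, or $\|M\|_F^2\ge2K\|M\|^2$ for every $M$ in their span. Then*
$$H(A)\ge\frac{3K}{d^2}\int p^{-1-\gamma}\|\nabla p\|^2>0.$$
*Consequently, with probability tending to one, $S_n(A)\ge cn^{1-\gamma}$ and $\rho(\hat A_n,A)\ge c$.*

*Proof.* Write $P=P_A$. Integration by parts gives
$$\int p^{-\gamma}\Delta p=\gamma\int p^{-1-\gamma}\|\nabla p\|^2.\tag3$$
It therefore suffices to show that $\int p^{-\gamma}\langle P,\nabla^2p\rangle\le0$.

For $\epsilon>0$ define
$$B=[A_1x\ \cdots\ A_Kx],\quad G=\epsilon I+B^\top B,\quad P_\epsilon=BG^{-1}B^\top,\quad w=\tfrac12\log\det G.$$
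Then $0\preceq P_\epsilon\preceq P$, and $P_\epsilon\to P$ pointwise as $\epsilon\to0$. Skew-symmetry gives $\nabla G_{kl}=-(A_kA_l+A_lA_k)x$.

Differentiating the identity $\langle A_kx,\nabla p\rangle=0$ in the direction $A_lx$ gives
$$\langle A_kx,\nabla^2p\,A_lx\rangle=-\langle A_kA_lx,\nabla p\rangle.$$
Summing against $(G^{-1})_{kl}$ yields $\langle P_\epsilon,\nabla^2p\rangle=\langle\nabla w,\nabla p\rangle$. The derivatives of $w$ grow at most polynomially, so
$$\int p^{-\gamma}\langle P_\epsilon,\nabla^2p\rangle=-\frac1{1-\gamma}\int p^{1-\gamma}\Delta w.\tag4$$

Fix $x$ and set $M_k=\sum_l(G(x)^{-1/2})_{kl}A_l$, so that $\sum_l(M_lx)(M_lx)^\top=P_\epsilon\preceq P$. At this point,
$$\begin{aligned}\Delta w&=\tfrac12\operatorname{tr}(G^{-1}\Delta G)-\tfrac12\sum_j\operatorname{tr}\big((G^{-1}\partial_jG)^2\big)\\&=\sum_k\|M_k\|_F^2-\tfrac12\sum_{k,l}\|(M_kM_l+M_lM_k)x\|^2\\&\ge\sum_k\big(\|M_k\|_F^2-2\|M_kP\|_F^2\big).\end{aligned}$$
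Under the second hypothesis each term is nonnegative, since $\|M_kP\|_F^2\le K\|M_k\|^2$.

Under the first, $A_jM_kA_l$ is a product of three commuting skew matrices and is therefore skew. Thus $\langle A_jx,M_kA_lx\rangle=0$, that is, $PM_kP=0$. The two off-diagonal blocks of $M_k$ then each have Frobenius norm $\|M_kP\|_F$, and each term is again nonnegative.

Letting $\epsilon\to0$ in (4) proves the bound on $H(A)$. Theorem 2 gives the bound on $S_n(A)$. Since $S_n(\hat A_n)\le1$, it also gives $H(\hat A_n)\le o_{\mathbb P}(1)$. The continuity of $H$ then keeps $\hat A_n$ away from $A$. ∎

### 3.4 Learning from an edge

Near the edge of the support, some directions close to the outward normal are unavailable, so neighbors tend to lie along the edge. Blurring the edge replaces this effect by the Hessian term. We now show that the same transformations are extremal for both effects, in opposite senses.

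Let $\Omega$ be a convex body of volume one, with $C^2$ boundary, outward normal $\nu$, and the origin in its interior. The Lie algebra of the linear maps that preserve $\Omega$ is
$$\mathfrak g=\{M:\langle Mz,\nu(z)\rangle=0\text{ for all }z\in\partial\Omega\}.$$
Let $p=p_n$ be the density of a uniform point of $\Omega$ plus independent $N(0,\sigma_n^2I)$ noise, where $0\le\sigma_n\to0$. If $\mathfrak g$ consists of skew matrices, they remain exact symmetries at every noise level.

**Theorem 4.** *The following limits hold in probability, uniformly over $A\in\mathcal A$.*

*(a) If $d\ge3$ and $n\sigma_n^d\to0$, then for a continuous, strictly increasing function $\Psi$ on $[0,1]$,*
$$n^{2/d-1}S_n(A)\to\int_{\partial\Omega}\Psi(\|P_A\nu\|).$$

*(b) If $d\ge4$ and $n\sigma_n^d\to\infty$, then for a constant $\kappa''>0$,*
$$\sigma_nn^{3/d-1}S_n(A)\to\kappa''\int_{\partial\Omega}\Big(\frac Kd-\|P_A\nu\|^2\Big).$$

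*Suppose that some tuple in $\mathcal A$ has all its entries in $\mathfrak g$. Such tuples are exactly the minimizers of the limit in (a), and exactly the maximizers of the limit in (b). In case (a),*
$$\sup\{\operatorname{dist}(M,\mathfrak g):M\in\operatorname{span}\hat A_n,\ \|M\|_F=1\}\to0$$
*in probability. In particular, $\operatorname{span}\hat A_n\to\mathfrak g$ if $\dim\mathfrak g=K$.*

*Proof.* The moments of $p_n$ are uniformly bounded. By Theorem 1(c), the normalized fluctuations are $O_{\mathbb P}(n^{1/d-1/2})$ in (a) and $O_{\mathbb P}(\sigma_nn^{2/d-1/2})$ in (b). Both vanish, so we may replace $S_n$ by its mean. Write $\sigma=\sigma_n$ and $D=\operatorname{dist}(x,\partial\Omega)$.

**Bounds on the density.** We claim that
$$\begin{array}{lll}x\in\Omega:&p(x)\ge c,&p\text{ has scale }c(\sigma+D);\\ x\notin\Omega:&p(x)\le Ce^{-cD^2/\sigma^2},&p\text{ has scale }c\sigma^2/(\sigma+D).\end{array}\tag5$$
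If $\sigma=0$, only interior points matter and the claim is immediate.

Otherwise $p(x)=\mathbb P(E)$, where $E=\{x+\sigma g\in\Omega\}$ and $g$ is standard Gaussian. This gives the upper bound. By convexity, $\Omega$ contains a ball of radius $c\sigma$ within distance $C\sigma$ of each of its points. Hence $p\ge c$ inside, and $p\ge ce^{-CD^2/\sigma^2}$ outside.

Next, $\sigma^j\nabla^jp(x)=\mathbb E[\mathrm{He}_j(g);E]$, where the Hermite tensor $\mathrm{He}_j$ has mean zero. Inside $\Omega$, passing to the complement of $E$ bounds this by $Ce^{-cD^2/\sigma^2}$. Outside, use
$$\mathbb E[(1+\|g\|)^j\mid E]\le C\big(1+\log(1/\mathbb P(E))\big)^{j/2}\le C(1+D/\sigma)^j.$$
Thus $\|\nabla^jp\|\le C\xi_0^{-j}p$, where $\xi_0$ equals $\sigma+D$ inside and $\sigma^2/(\sigma+D)$ outside. Since $\xi_0$ is 1-Lipschitz, (5) follows.

**Bounds on the neighbor distance.** For every $s>0$,
$$\mathbb E[R_1^s\mid x_1=x]\le C_s(1+\|x\|)^s(np(x))^{-s/d}.\tag6$$
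Indeed, $p$ is log-concave and at most one, so $p\ge cp(x)$ on $(1-\lambda)x+\lambda\Omega$ for $0\le\lambda\le1$. This set has volume $\lambda^d$ and lies within $\lambda L$ of $x$, where $L=\|x\|+\operatorname{diam}\Omega$. Hence
$$\mathbb P(R_1>\lambda L\mid x_1=x)\le e^{-cnp(x)\lambda^d}.$$
Applying the same bound to $x_3,\dots,x_n$ shows that the event $R_1>L$ contributes at most $\mathbb E\|x_2-x\|^se^{-cnp(x)}$. Together these give (6).

**Coordinates.** Put $\ell=n^{-1/d}$ in case (a) and $\ell=\sigma$ in case (b). Write
$$x=\lambda z,\qquad z\in\partial\Omega,\qquad\lambda=1+\ell a/\langle z,\nu(z)\rangle>0.$$
Then $dx=\ell\lambda^{d-1}\,da\,dS(z)$, and $D\asymp\ell|a|$ because the gauge of $\Omega$ is Lipschitz. Linearity gives $P_A(x)=P_A(z)$. It therefore suffices to prove dominated convergence in $(z,a)$, uniformly over the projection $P=P_A(z)$.

**Case (a).** Here $n^{2/d-1}\mathbb ES_n(A)=\iint k_n\,da\,dS$, where
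$$k_n=\lambda^{d-1}p(x)\,\mathbb E[\phi_P(\delta_1/\ell)\mid x_1=x].$$
For $a>0$, (5) and (6) give $|k_n|\le Ce^{-ca^2}$ and $k_n\to0$, since $\sigma/\ell\to0$. For $a<0$, they combine with Lemma 1 to give $|k_n|\le C\min\{1,a^{-2}\}$.

Fix $z$ and $a<0$. Then $p(x+\ell y)\to\mathbf 1\{\langle y,\nu\rangle<|a|\}$ for almost every $y$. So the conditional density of $\delta_1/\ell$ converges almost everywhere to
$$\mathbf 1\{\langle y,\nu\rangle<|a|\}\,e^{-V(a,\|y\|)},$$
where $V(a,r)$ is the volume of the part of $B(0,r)$ in that half-space. By Scheffé's lemma and (6), the convergence holds in $L^1(\|y\|\,dy)$. Since $\phi_P$ is even and has mean zero on spheres, we obtain, uniformly in $P$,
$$k_n\to k=-\frac12\int\phi_P(y)\,\mathbf 1\{|\langle y,\nu\rangle|>|a|\}\,e^{-V(a,\|y\|)}\,dy.$$
Set $\Psi=\int_{-\infty}^0k\,da$. By rotation invariance and dominated convergence, this is a continuous function of $\|P\nu\|$.

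To prove that $\Psi$ is strictly increasing, it suffices to show that
$$\mathbb E\big[\|(I-P)u\|;\ |\langle u,\nu\rangle|>\tau\big]$$
is strictly decreasing in $\|P\nu\|$ for each $0<\tau<1$. Write $\nu=e\cos\theta+f\sin\theta$, where $e,f$ are unit vectors, $Pe=0$, $Pf=f$ and $0\le\theta\le\pi/2$.

Condition on the component of $u$ orthogonal to $e$ and $f$. The remaining component is $b(e\cos\varphi+f\sin\varphi)$ with $\varphi$ uniform, and $\|(I-P)u\|=(b_0^2+b^2\cos^2\varphi)^{1/2}$ for fixed $b,b_0$. The conditional expectation is zero if $b\le\tau$. On the event $b>\tau$, which has positive probability, it equals
$$\frac1\pi\int_{\theta-\alpha}^{\theta+\alpha}(b_0^2+b^2\cos^2\varphi)^{1/2}d\varphi,\qquad\alpha=\arccos(\tau/b).$$
Its derivative in $\theta$ has the sign of $\cos^2(\theta+\alpha)-\cos^2(\theta-\alpha)=-\sin2\theta\sin2\alpha$, which is negative on $(0,\pi/2)$.

**Case (b).** By (5) and (6), the remainder in (1) contributes at most
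$$Cn^{1-7/(2d)}\sigma^{-3/2}\int(1+|a|)^{-5/2}da$$
to $\mathbb ES_n$. Here we used $7/(2d)<1$ to handle $a>0$. After normalization this is $O((\sigma n^{1/d})^{-1/2})=o(1)$.

The normalized main term is
$$-\kappa\iint\lambda^{d-1}\,n^\gamma\mathbb E[R_1^3\mid x_1=x]\ \langle P^\circ,\sigma^2\nabla^2p(x)\rangle\,da\,dS.$$
Its integrand is bounded by $C(1+|a|)^{-2}$, again by (5) and (6). Let $\bar\Phi$ be the standard Gaussian tail function. For fixed $(z,a)$, the event $E$ tends to $\{\langle g,\nu\rangle<-a\}$, so
$$p(x)\to\bar\Phi(a),\qquad\sigma^2\nabla^2p(x)\to\bar\Phi''(a)\,\nu\nu^\top.$$
The scale of $p$ at $x$ is much larger than $n^{-1/d}$. Together with (6), this gives $n^\gamma\mathbb E[R_1^3\mid x_1=x]\to\Gamma(1+\gamma)(\omega\bar\Phi(a))^{-\gamma}$. This proves (b), with
$$\kappa''=\kappa'\int\bar\Phi^{-\gamma}\bar\Phi''=\kappa'\gamma\int\bar\Phi^{-1-\gamma}(\bar\Phi')^2>0.$$

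**Extremizers.** We have $P_A\nu=0$ almost everywhere exactly when every $A_k$ lies in $\mathfrak g$. This identifies the extremizers of both limits. In case (a) it follows that $\int_{\partial\Omega}\|P_{\hat A_n}\nu\|^2\to0$ in probability.

Every $M\in\operatorname{span}\hat A_n$ with $\|M\|_F=1$ satisfies $|\langle Mz,\nu\rangle|\le\|z\|\,\|P_{\hat A_n}(z)\nu\|$. The quadratic form $\int_{\partial\Omega}\langle Mz,\nu\rangle^2$ has kernel $\mathfrak g$, so it is at least $c\operatorname{dist}(M,\mathfrak g)^2$. This gives the last claim. ∎

### 3.5 Dimensions three and four

In these dimensions, sampling noise is at least as large as the Hessian term. A deterministic limit would have to beat every fixed competitor with probability tending to one, and Gaussian fluctuations rule this out.

**Theorem 5.** *If $p$ is regular and $d\in\{3,4\}$, there is no deterministic field $Q$ with $\rho(\hat A_n,Q)\to0$ in probability.*

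*Proof.* Suppose that $Q$ exists. It is then a $\rho$-limit of tuples $A'\in\mathcal A$. Comparing both $\hat A_n$ and $Q$ with such tuples, Theorem 1(b,c) gives $Z_n(\hat A_n)-Z_n(Q)\to0$ in probability. By Theorem 2, $\mathbb ES_n/\beta_n$ converges uniformly to a bounded continuous functional, which is zero if $d=3$. Hence, for every constant field $P$,
$$Y_n:=\frac{S_n(Q)-S_n(P)}{\beta_n}\le o_{\mathbb P}(1).\tag7$$

**Variance.** Let $P_1\ne P_2$ be constant fields. We use a conditioning argument of the type in [3]. Put $\ell=n^{-1/d}$, and pack the unit ball with at least $cn$ disjoint balls $B(z,10\ell)$. Call $z$ *good* if both of the following hold:

- $B(z,8\ell)$ contains exactly two sample points, and both lie in $B(z,\ell)$;
- every point of $\partial B(z,9\ell)$ has at least two sample points within distance $\ell$.

Each $z$ is good with probability at least $c$, since $p$ is bounded above and below on the unit ball.

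At a good $z$, the two inner points are each other's nearest neighbors. Any other sample point $y$ has a neighbor within distance $\big|\|y-z\|-9\ell\big|+\ell<\|y-z\|-\ell$, so it never selects an inner point.

Condition on the set of good centers, the labels of their inner points, and the positions of all other points. The inner pairs are then independent, with points drawn from $p$ restricted to $B(z,\ell)$. Each pair contributes $2(\phi_{P_1}-\phi_{P_2})(\delta)$ to $S_n(P_1)-S_n(P_2)$, with variance at least $c\ell^2$. Thus
$$\operatorname{Var}(S_n(P_1)-S_n(P_2))\ge cn\ell^2=c\beta_n^2.$$
It follows that for one $P\in\{P_1,P_2\}$, we have $\operatorname{Var}Y_n\ge c$ along a subsequence. The mean and variance of $Y_n$ are bounded, by Theorems 1 and 2.

**Normality.** We use the following case of [4, Theorem 3.4]. Let $W_n=n^{-1/2}\sum_if_{n,i}$, where $f_{n,i}$ is a function of $x_i$ and $\bar x_i$, the ninth absolute moments of the $f_{n,i}$ are bounded, and $\operatorname{Var}W_n\ge c$. Then $W_n$, standardized, converges in law to $N(0,1)$.

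Keep only the terms of $Y_n$ with $\|x_i\|\le T$. By Theorem 1(b), this changes $Y_n-\mathbb EY_n$ arbitrarily little in $L^2$ when $T$ and $n$ are large. Since $p$ is bounded below on compact sets and has all moments, $n^{1/d}R_i\mathbf 1\{\|x_i\|\le T\}$ has bounded moments of every order. So the quoted theorem applies to the truncated sum.

Hence $Y_n$ has a nondegenerate Gaussian limit along a further subsequence, which contradicts (7). ∎

## 4 Examples

**Translated images.** Consider periodic band-limited $N\times N$ images, with $N\ge3$ odd. Horizontal and vertical translations have commuting skew generators. Take any bounded random image, translate it uniformly at random, and add Gaussian pixel noise. By Theorem 3, with probability tending to one, the two true generators fit the nearest neighbor pairs worse than a random guess.

**Spherical data.** Let $d\ge5$ and let $p=f(r)$ be regular, where $r=\|x\|$. Then $\langle P^\circ,\nabla^2p\rangle=(f''-f'/r)(\|Px\|^2/r^2-K/d)$. Since $P_A$ is constant on rays,
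$$H(A)=b\Big(\frac Kd-\mathbb E\|P_A(u)u\|^2\Big).$$
Using $f''-f'/r=\Delta p-df'/r$, identity (3) and integration by parts,
$$b=\gamma\int p^{-1-\gamma}\|\nabla p\|^2+\frac{d(d-2)}{1-\gamma}\int\frac{p^{1-\gamma}}{r^2}>0.$$
Every tuple of rotation generators in $\mathcal A$ is therefore a global maximizer of $H$, and every tuple containing $I$ is a global minimizer.

For $K=1$ and $\|A\|_F=1$, we have $\mathbb E\|Au-\langle Au,u\rangle u\|^2\le1-\mathbb E\|P_A(u)u\|^2$. The left side is a quadratic form with kernel $\mathbb RI$. By Theorem 2, $\hat A_n/\|\hat A_n\|_F$ converges to $I/\sqrt d$ up to sign. The learned transformation is orthogonal to every true orbit.

**A noisy ball.** Let $\Omega$ be a centered ball, $d\ge4$ and $K=1$. By Theorem 4 and the last inequality, the normalized estimate approaches the rotation generators when $n\sigma_n^d\to0$, and approaches $\pm I/\sqrt d$ when $n\sigma_n^d\to\infty$. At a small noise level, more data turns a correct answer into an orthogonal one.

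## 5 Related Work and Discussion

The closest work is [2], which shows that the true matrices can be represented using pairs that they generate. Its kernel result uses actual nearest neighbors, on a noiseless manifold whose dimension equals the number of transformations. Bengio and Monperrus [5] and Dollár et al. [6] fit nonlinear tangent fields to neighbors. Lie PCA [7] recovers the symmetry algebra of a manifold from its tangent spaces, and the quadratic form ending the proof of Theorem 4 is essentially theirs. Theorem 4(a) needs neither tangent estimates nor the location of the boundary. We know of no earlier analysis of the minimizer of this objective for full-dimensional data.

Analyses of local PCA already show that tangent estimation needs neighborhoods larger than the noise [8], and the density Hessian is the basis of ridge estimation [9]. Our results describe what happens below the noise scale. Pooling many nearly uninformative pairs produces a systematic signal, and that signal opposes the truth.

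Several ingredients have precedents for nearest neighbor *distances*. A relative bias of order $n^{-2/d}$, and the resulting role of dimension four, appear in entropy estimation [10]. Boundary corrections appear in [11], and moment bounds for unbounded supports in [12]. For directions, Hofmeyr [13] combines successive neighbors to estimate an information matrix of the density. That approach uses the gradient term, which is invisible to $L_n$. Convexity properties of orbit volumes, related to the subharmonicity in Theorem 3, are studied in Kähler geometry [14].

Our results hold for fixed $d$, and the sample sizes at which they take effect can be exponential in $d$ or larger. They do not contradict the image experiments in [2]. They concern the objective that the convex programs of [2] relax, and we make no claim about the relaxed minimizers. We have not treated $d=2$ or the window $n\sigma_n^d\asymp1$, and we do not know whether the algebraic hypothesis in Theorem 3 can be removed.

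In summary, nearest neighbors can replace supervised pairs in full-dimensional data when the support has an edge that is sharp relative to the sample spacing. Once the sample resolves the blur of that edge, the same objective ranks the true transformations last.

## 6 Proof of Theorem 1

**Packing.** Let $R_i'$ be the distance from $x_i$ to its second nearest neighbor. No point lies in three of the open balls $B(x_i,R_i'/2)$. Otherwise the center of the largest of the three would have two sample points closer than its second neighbor.

Put $T=1+\max_{i\le3}\|x_i\|$. If $\|x_i\|\le2^kT$ with $k\ge0$, then $R_i'\le2^{k+1}T$. Comparing volumes gives
$$\sum_{\|x_i\|\le2^kT}(R_i')^d\le C(2^kT)^d.$$
Assign each point to the least such $k$. At most $2^{-(k-1)b}nU$ points are assigned to $k$, where $U=n^{-1}\sum_i(1+\|x_i\|)^b$. Given $0<s<d$, choose $b$ with $b(1-s/d)>s$. Applying Hölder's inequality for each $k$ and summing gives
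$$\sum_i(R_i')^s\le Cn^{1-s/d}\,T^sU^{1-s/d}.\tag8$$
All moments of $T$ and $U$ are bounded. Exchangeability now gives (a).

**One sum.** Let $F^{(j)}$ be the sum $F$ recomputed after deleting $x_j$. Only the terms with $i=j$ or $\bar x_i=x_j$ change, each by at most $2h(x_i)R_i'$. There are at most $C$ such terms, because two points with nearest neighbor $x_j$ subtend an angle of at least $60^\circ$ there. Each term changes for at most two values of $j$. Hence
$$\sum_j(F-F^{(j)})^2\le C\sum_ih(x_i)^2(R_i')^2\le C\Big(\sum_ih(x_i)^{10}\Big)^{1/5}\Big(\sum_i(R_i')^{5/2}\Big)^{4/5}.\tag9$$

Let $\mathbb E_j$ denote conditional expectation given $x_1,\dots,x_j$. The martingale differences of $F$ are $(\mathbb E_j-\mathbb E_{j-1})(F-F^{(j)})$. Stein's inequality [15] states that for any filtration, any random variables $V_j$ and $1<q<\infty$,
$$\Big\|\Big(\sum_j|\mathbb E_jV_j|^2\Big)^{1/2}\Big\|_{L^q}\le C_q\Big\|\Big(\sum_jV_j^2\Big)^{1/2}\Big\|_{L^q}.$$
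Together with Burkholder's inequality, it bounds $\|F-\mathbb EF\|_{L^q}$ by $C_q$ times the $L^q$ norm of the square root of (9).

The variables $h(x_i)^{10}$ are independent and lie in $[0,1]$, so every $L^r$ norm of their sum is at most $C_r(1+n\int h^{10}p)$. Cauchy–Schwarz and (8) with $s=5/2$ give
$$\|F-\mathbb EF\|_{L^q}\le C_q\Big(1+n\int h^{10}p\Big)^{1/10}n^{2/5-1/d},$$
which proves (b).

**All transformations.** The map $(A,x)\mapsto P_A(x)$ is discontinuous where the rank drops, but it is semialgebraic. We use three standard facts.

1. A semialgebraic family of sets has finite VC dimension [16, Chapter 5].
2. A uniformly bounded VC-subgraph class has $L^{10}(p)$ covering numbers polynomial in $1/\epsilon$, uniformly in $p$ [17, Theorem 2.6.7].
3. For a class $\mathcal D$ with shatter function $\Pi$ and the empirical measure $\hat p$, the relative deviation inequality [18, Theorem 5.1] gives
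$$\mathbb P\Big(\sup_{E\in\mathcal D}\frac{\hat p(E)-p(E)}{\sqrt{\hat p(E)}}>\epsilon\Big)\le4\Pi(2n)e^{-n\epsilon^2/4}.$$

We may assume that $\eta\ge n^{-2}$. Applying the first two facts to the entries of $P_A$, the set $\{A:\rho(A,A')\le\eta\}$ has $2^{-j}$-nets of size at most $C2^{vj}$, for some $v=v(d,K)\ge1$. Let $\pi_jA$ be a nearest net point. Start with the net $\{A'\}$ at the largest $j_0$ with $2^{-j_0}\ge\eta$. Stop at the least $j_1$ with $2^{-j_1}\le n^{-2}$.

At level $j$ there are at most $C2^{2vj}$ pairs $(\pi_{j-1}A,\pi_jA)$, each at distance at most $3\cdot2^{-j}$. Since $|\phi_P(\delta)-\phi_Q(\delta)|\le\|P-Q\|\|\delta\|$, part (b) with $q=100v$ yields
$$\mathbb E\sup_A|Z_n(\pi_{j_1}A)-Z_n(A')|\le C\sum_{j_0<j\le j_1}2^{j/50}(2^{-j}+n^{-1/10})\le C(\sqrt\eta+n^{-1/20}).$$

It remains to pass from $\pi_{j_1}A$ to $A$. By Markov's inequality, the set
$$\{x:\|P_A(x)-P_{\pi_{j_1}A}(x)\|>1/n\}$$
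has probability at most $n^{-10}$. By fact 1, these sets belong to a fixed VC class. By fact 3, the largest number $N$ of sample points in any of them satisfies $\mathbb P(N>t)\le Cn^Ce^{-t/16}$. Thus $\|N\|_{L^2}\le C\log n$.

Also $\|\max_iR_i\|_{L^2}\le Cn^{1/100}$, since $R_i\le2\max_j\|x_j\|$. Therefore
$$\mathbb E\sup_A|S_n(A)-S_n(\pi_{j_1}A)|\le\mathbb E\big[(1+N)\max_iR_i\big]\le Cn^{1/100}\log n.$$
The same bound holds for the difference of the means. Since $\beta_n\ge n^{1/6}$, this proves the second inequality in (c). The first follows by taking $\eta=1$ and applying (b) to $S_n(A')$. ∎
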